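\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\hR}{\hat{\mathbf{R}}}

\begin{document}

\title{Which Distances between Sample Covariance Matrices Are Minimized at the True Covariance?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When dimension and sample size are comparable, two sample covariance matrices from different populations can be closer, in the log-Euclidean sense, than two from the same population. This paper asks which distances are free from this defect. We consider the distances defined by a smooth nonnegative kernel of the two sets of eigenvalues, such as the Euclidean, log-Euclidean and subspace distances. For equal sample sizes, the symmetrized Kullback-Leibler divergence is shown to be the only solution in the oversampled regime, and there is none in the undersampled regime. In particular, no metric in this family qualifies. We then construct, outside the family, an explicit Hilbertian metric whose squared plug-in value is asymptotically the true one plus a constant that depends only on the dimensions. It applies in both regimes and approaches the log-Euclidean metric on well conditioned matrices.
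\end{abstract}

\section{Introduction}

Many clustering and classification methods represent each data set by its covariance matrix and then work only with pairwise distances. A popular choice for $M\times M$ covariances is the squared log-Euclidean distance \cite{arsigny06},
\[
d^{LE}(\bR_1,\bR_2)=\frac1M\tr\left[(\log\bR_1-\log\bR_2)^2\right].
\]
It is invariant under rotation, scaling and inversion. It is also \emph{Hilbertian}, that is, a squared distance in a Hilbert space, so that its Gaussian kernel is positive definite \cite{jayasumana15}.

In practice the covariances are replaced by sample covariance matrices (SCMs). Pereira, Mestre and Gregoratti \cite{pereira24} obtained deterministic equivalents and a central limit theorem for plug-in distances of the form $\sum_l M^{-1}\tr[f_l(\hR_1)g_l(\hR_2)]$. Mestre and Pereira \cite{mestre24} evaluated the log-Euclidean equivalent in closed form, also for singular SCMs. They noticed numerically that its minimum over $\bR_2$ need not lie at $\bR_2=\bR_1$. When this happens, a nearest neighbor rule can select the wrong population with probability tending to one.

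One remedy is to estimate the true distance consistently. This was done in \cite{couillet19} for functions of $\bR_1^{-1}\bR_2$ and in \cite{pereira24b} for the above family. For logarithmic distances these estimators need more samples than dimensions, a restriction addressed in \cite{tiomoko19} by polynomial approximation. However, a corrected estimate is no longer a distance, and it can even be negative \cite{bouchard24}. Consistency is also more than a ranking of distances requires, since a bias common to all pairs is harmless.

This suggests asking which distances can be applied directly to the SCMs without displacing the minimum. The formulas in \cite{pereira24} settle some individual cases, but we know of no general answer. Our first objective is to give one for an extension of that family (Theorem~\ref{th:rigid}). As the answer rules out every metric, our second objective is to build a Hilbertian metric with the desired property (Theorem~\ref{th:metric}).

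\section{Statistical model and asymptotic floor}

Let $\mathbf Y_j$, $j\in\{1,2\}$, be independent $M\times N_j$ data matrices, real or complex, and let $\hR_j=N_j^{-1}\mathbf Y_j\mathbf Y_j^H$. We work under three assumptions.

\noindent\textbf{(As1)} $\mathbf Y_j=\bR_j^{1/2}\mathbf X_j$, where $\mathbf X_j$ is the upper left corner of an infinite i.i.d.\ array with zero mean, unit variance and a finite moment of some order larger than eight.

\noindent\textbf{(As2)} The eigenvalues of $\bR_j$ stay in a fixed compact subset of $(0,\infty)$.

\noindent\textbf{(As3)} $M\to\infty$ and $M/N_j\to c_j\in(0,\infty)$.

Suppose that $c_1=c_2=c$ and let $\hR_1'$ be an independent copy of $\hR_1$. We call a distance $d$ \emph{centered} at the ratio $c$ if, for all sequences $\bR_1,\bR_2$ satisfying (As2),
\begin{equation}\label{eq:centered}
\liminf_{M\to\infty}\left[d(\hR_1,\hR_2)-d(\hR_1,\hR_1')\right]\geq0\quad\text{almost surely.}
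\end{equation}
In other words, its deterministic equivalent is asymptotically minimized at $\bR_2=\bR_1$.

For positive semidefinite $\bA=\sum_i x_i\mathbf u_i\mathbf u_i^H$ and $\bB=\sum_l y_l\mathbf v_l\mathbf v_l^H$ in spectral form, define
\begin{equation}\label{eq:family}
d_k(\bA,\bB)=\frac1M\sum_{i,l}k(x_i,y_l)\,|\mathbf u_i^H\mathbf v_l|^2 .
\end{equation}
A kernel $k:[0,\infty)^2\to[0,\infty)$ is \emph{admissible} if it is symmetric, vanishes on the diagonal, is $C^2$ on $(0,\infty)^2$, and $k(0,\cdot)$ is $C^2$ on $(0,\infty)$. We assume neither a growth bound nor continuity at zero. The choice $k=(f(x)-f(y))^2$ gives $M^{-1}\tr[(f(\bA)-f(\bB))^2]$. It covers the Euclidean, power-Euclidean and subspace distances, and the log-Euclidean distance with either a fixed diagonal loading or the convention $\log0=0$ of \cite{mestre24}. The choice $k=(x-y)^2/(2xy)$ gives the symmetrized Kullback-Leibler divergence
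\[
d^{KL}(\bA,\bB)=\frac1{2M}\tr\left[\bA\bB^{-1}+\bB\bA^{-1}\right]-1 .
\]

We need three standard facts. Given $c>0$ and a finitely supported probability measure $\nu$ on $(0,\infty)$, consider
\begin{equation}\label{eq:omega}
z=\omega\left(1-c\int\frac{\gamma}{\gamma-\omega}\,d\nu(\gamma)\right).
\end{equation}
For $z\in\mathbb C^+$ there is a unique solution $\omega(z)\in\mathbb C^+$. It extends analytically to $\mathbb C\setminus[0,\infty)$, and for $z<0$ it is the unique negative solution.

\noindent\textbf{(F1)} \cite{rubio11}, \cite[Th.~1]{pereira24}. Let $\omega_j$ correspond to $M/N_j$ and the eigenvalue distribution of $\bR_j$. For matrices $\mathbf C$ of bounded spectral norm that are independent of $\hR_j$, almost surely
\[
\frac1M\tr\left[\mathbf C\left((\hR_j-z\bI)^{-1}-\frac{\omega_j(z)}{z}(\bR_j-\omega_j(z)\bI)^{-1}\right)\right]\to0 .
\]
By Montel's theorem this holds locally uniformly on $\mathbb C\setminus[0,\infty)$ and can be differentiated in $z$.

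\noindent\textbf{(F2)} \cite{baiyin93}. If $c_j\ne1$, then almost surely $\mathbf X_j$ eventually has full rank, and the extreme nonzero eigenvalues of $\mathbf X_j\mathbf X_j^H/N_j$ tend to $(1\pm\sqrt{c_j})^2$.

\noindent\textbf{(F3)} \cite{silverstein95,ledoit11}. Let $c\neq1$ and let $\gamma$ be an atom of $\nu$. Then $\omega(z)/[z(\gamma-\omega(z))]$ is the Stieltjes transform of a probability measure $\rho^{c,\nu}_\gamma$. On $(0,\infty)$ it has the continuous density
\begin{equation}\label{eq:density}
\frac{\gamma\im\omega}{\pi x|\gamma-\omega|^2},
\end{equation}
where $\omega$ is the solution in $\mathbb C^+$ of (\ref{eq:omega}) at $z=x$. There is at most one such solution, and the density is zero if there is none. The density vanishes outside $[\gamma_{\min}(1-\sqrt c)^2,\gamma_{\max}(1+\sqrt c)^2]$. There is mass at zero only if $c>1$, and it equals $w_0/(\gamma+w_0)$, where $w_0>0$ solves $c\int s(s+w_0)^{-1}d\nu(s)=1$.

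Now let $c_1=c_2=c\ne1$. Take $\bR_1=\sum_{m=1}^na_m\boldsymbol\Pi_m$ and $\bR_2=\sum_{m=1}^nb_m\boldsymbol\Pi_m$, where the orthogonal projectors $\boldsymbol\Pi_m$ add up to $\bI$ and $\tr\boldsymbol\Pi_m/M\to p_m>0$. Writing $\nu_a=\sum_mp_m\delta_{a_m}$, we have almost surely
\begin{equation}\label{eq:dbar}
d_k(\hR_1,\hR_2)\to\bar d(a,b)=\sum_mp_m\iint k\,d\rho^{c,\nu_a}_{a_m}\,d\rho^{c,\nu_b}_{b_m}.
\end{equation}
For $k=(x+s)^{-1}(y+s')^{-1}$ with $s,s'>0$, this is (F1) applied twice. The general case follows by uniform approximation, because (F2) confines the sample eigenvalues to a set $\{0\}\cup[\theta^-,\theta^+]$ with $\theta^->0$. In particular, the distance between two SCMs from the same population tends to the \emph{floor}
\[
F_c(\nu)=\int\left(\iint k\,d\rho^{c,\nu}_\gamma\,d\rho^{c,\nu}_\gamma\right)d\nu(\gamma).
\]
This is the integral of $k$ against the eigenvector overlaps of two independent SCMs, which were studied in \cite{bun18}.

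\section{A characterization of the centered distances}

\begin{theorem}\label{th:rigid}
Assume (As1)--(As3) with $c_1=c_2=c\neq1$, and let $k$ be admissible. The following are equivalent.
\begin{enumerate}
\item[(i)] $d_k$ is centered at the ratio $c$.
\item[(ii)] $F_c(\nu)$ is the same for all $\nu$ with at most three atoms.
\item[(iii)] Either $c<1$ and $k(x,y)=\lambda(x-y)^2/(2xy)$ on $(0,\infty)^2$ for some $\lambda\ge0$, or $c>1$ and $k\equiv0$.
\end{enumerate}
If (iii) fails, then (\ref{eq:centered}) is violated by a commuting pair with at most three distinct eigenvalues each.
\end{theorem}

The proof is given in Appendices A and B. That (iii) implies (i) already follows from \cite{pereira24}, and the content of the theorem is the converse. Note that centering at a single ratio is enough to determine the kernel. The main idea is to send most of the population eigenvalues to zero. The remaining ones then behave as if they were sampled at an arbitrarily small ratio, where the floor is explicit.

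Since $d^{KL}(\bI,e^s\bI)=\cosh s-1$ grows exponentially, no positive power of $d^{KL}$ satisfies the triangle inequality. Hence no admissible $d_k$ is both centered and a power of a metric. In particular, the log-Euclidean distance cannot be repaired by replacing the logarithm with another smooth function, by a fixed diagonal loading, or by assigning another value to $\log0$.

\section{A closed form metric with constant offset}

We escape Theorem~\ref{th:rigid} by adapting the matrix function to each matrix and by transforming the trace nonlinearly. Fix $\kappa\in(0,1)$. For positive semidefinite $\bA$ of rank larger than $\kappa M$, let $w(\bA)>0$ be the unique number such that
\[
\bP(\bA)=\bA\left(\bA+w(\bA)\bI\right)^{-1}\quad\text{satisfies}\quad\tr\bP(\bA)=\kappa M .
\]
Given the eigenvalues, finding $w(\bA)$ amounts to solving one monotone scalar equation. Define
\[
\sigma(\bA,\bB)=\frac1M\tr\left[\bP(\bA)(\bI-\bP(\bB))\right]=\kappa-\frac1M\tr\left[\bP(\bA)\bP(\bB)\right]
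\]
and
\begin{equation}\label{eq:D}
D_\kappa(\bA,\bB)=\log^2\frac{w(\bA)}{w(\bB)}+\frac1{\sigma(\bA,\bA)}+\frac1{\sigma(\bB,\bB)}-\frac2{\sigma(\bA,\bB)} .
\end{equation}

\begin{theorem}\label{th:metric}
(a) For every $M$, $D_\kappa^{1/2}$ is a metric that embeds isometrically in a Hilbert space. It is invariant under common unitary conjugation and common scaling. For invertible matrices, $D_{1-\kappa}(\bA^{-1},\bB^{-1})=D_\kappa(\bA,\bB)$.

(b) If $\bA$ and $\bB$ have condition numbers at most $L$, then for all $M$ and $\kappa$,
\[
L^{-3}\,d^{LE}(\bA,\bB)\le D_\kappa(\bA,\bB)\le L^{8}\,d^{LE}(\bA,\bB).
\]

(c) Assume (As1)--(As3) with $\kappa c_j<1$, and let $\check\bR_j=\mathbf Y_j\mathbf Y_j^H/(N_j-\kappa M)$. Then, almost surely,
\begin{equation}\label{eq:offset}
D_\kappa(\check\bR_1,\check\bR_2)-D_\kappa(\bR_1,\bR_2)-\frac{M}{N_1-\kappa M}-\frac{M}{N_2-\kappa M}\to0 .
\end{equation}
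If $c_1=c_2$, the same holds with $\hR_j$ in place of $\check\bR_j$, so that $D_\kappa$ is centered.
\end{theorem}

The proof is in Appendix C. Part (c) allows unequal sample sizes and the critical ratio $c_j=1$, and it covers any degree of undersampling if $\kappa$ is small enough. For finitely many independent SCMs of equal sample size, all pairwise distances are asymptotically shifted by one constant. Such a shift preserves nearest neighbors and the optimal kernel $k$-means partitions \cite{roth03}. Moreover, by (a), the kernel $\exp(-\tau D_\kappa)$ is positive definite for every $\tau>0$ at every finite sample size.

The ingredients of the construction are known. Sample and population ridge smoothers are equivalent when their traces are matched, and their regularization parameters are related through the $S$-transform; see \cite{atanasov24,lejeune22}. The kernel $1/\sigma$ is a rescaled Drury-Arveson kernel \cite{arveson98}. What we add is the observation that its diagonal equals $-\partial_\kappa\log w$, which turns the multiplicative effect of sampling on $w$ into an additive constant. As $\kappa\to0$, the last three terms of (\ref{eq:D}) tend to the squared Euclidean distance between trace-normalized matrices. In that limiting case the constant offset can be read from the Euclidean formula in \cite{pereira24}.

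The member $D_{1/2}$ has all three invariances of $d^{LE}$, but it needs more than $M/2$ samples. Also, the comparison in (b) deteriorates with $L$. Neither restriction can be removed.

\begin{proposition}\label{prop:sharp}
(a) Let $1\le N\le M/2$. No continuous function on pairs of positive semidefinite matrices of rank at least $N$ that vanishes exactly on the diagonal is invariant under both scaling and inversion.

(b) For the log-Euclidean distance and any $c<1$, $\inf_\nu F_c(\nu)=0<F_c(\delta_1)$. Consequently, a distance whose floor does not depend on the population cannot be within constant factors of $d^{LE}$ uniformly over all $M$ and all positive definite matrices.
\end{proposition}

\section{Numerical Evaluation}

We illustrate the results in two scenarios where the limits are explicit. The values below come from the formulas, not from simulation.

First take $\bR_j=\gamma_j\bI$ and $c=2$, with $\log0=0$. Half of the sample eigenvalues vanish, and the logarithms of the others have limiting mean $m_j=\log(4\gamma_j/e)$. By (\ref{eq:dbar}), the limit of $d^{LE}$ is $(m_1^2+m_2^2-m_1m_2)/2$ plus a constant, which is minimized at $\gamma_2=\sqrt{e\gamma_1}/2$. For $\gamma_1=100$ the minimizer is $8.24$, and every $\gamma_2$ between $0.68$ and $100$ appears closer than the correct value. In contrast, the limit of $D_{1/4}$ is $\log^2(\gamma_1/\gamma_2)+8$.

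Next let the population eigenvalues be $e^{s}$ and $e^{-s}$ with equal multiplicities. By Lemma~\ref{lem:small} below, the log-Euclidean floor is $c(1+s^2/\sinh^2s)+o(c)$ as $c\to0$. The coefficient of $c$ equals $2$, $1.72$, $1.30$ and $1.09$ for $s=0,1,2,3$. Thus the floor varies by almost a factor of two even under strong oversampling, whereas that of $D_\kappa$ equals $2c/(1-\kappa c)$ for every $s$.

\section{Conclusions}

Among the distances (\ref{eq:family}) with admissible kernels, only the symmetrized Kullback-Leibler divergence is centered, and only in the oversampled regime. The displaced minimum observed in \cite{mestre24} therefore affects every metric of this type. The metric (\ref{eq:D}) removes it in both regimes and retains a Hilbert space embedding. We do not have a closed form for its Fr\'echet mean, and its fluctuations around (\ref{eq:offset}) remain to be studied.

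\section*{Appendix A\\ Two limits of the measures $\rho_\gamma^{c,\nu}$}

An admissible kernel vanishes on the diagonal together with its gradient. By Taylor's formula, the function
\[
q(x,y)=\frac{xy\,k(x,y)}{(x-y)^2}
\]
therefore extends continuously to $(0,\infty)^2$.

\begin{lemma}\label{lem:small}
The measure $\rho^{t,\nu}_\gamma$ has mean $\gamma$ and variance $t\gamma\int s\,d\nu(s)$. As $t\to0$,
\[
F_t(\nu)=2t\iint q\,d\nu\,d\nu+o(t).
\]
\end{lemma}

\begin{IEEEproof}
Write $\rho=\rho_\gamma^{t,\nu}$ and $u=z/\omega=1-t\int s(s-\omega)^{-1}d\nu(s)$. The Stieltjes transform of $\rho$ is $(u\gamma-z)^{-1}$, and its expansion at infinity gives the two moments. For $z<0$ we have $\omega\to z$ as $t\to0$, so
\[
\frac1t\int\frac{(x-\gamma)^2}{x-z}\,d\rho(x)=\frac{(z-\gamma)(u-1)\gamma}{t(u\gamma-z)}\to\gamma\int\frac{s\,d\nu(s)}{s-z}.
\]
Hence $t^{-1}(x-\gamma)^2d\rho(x)\to\gamma x\,d\nu(x)$ and $\rho\to\delta_\gamma$ weakly, with supports in a fixed compact subset of $(0,\infty)$.

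Put $\tilde q=q/(xy)$ and write
\[
k=\tilde q\cdot\left[(x-\gamma)^2+(y-\gamma)^2-2(x-\gamma)(y-\gamma)\right].
\]
Against $\rho\otimes\rho$, each of the first two terms integrates to $t\int q(x,\gamma)d\nu(x)+o(t)$. In the third we may subtract $\tilde q(\gamma,\gamma)$ from $\tilde q$, since $\rho$ has mean $\gamma$. The measure $t^{-1/2}|x-\gamma|\,d\rho(x)$ has bounded mass, and mass $O(\sqrt t)$ outside any fixed neighborhood of $\gamma$. By continuity of $\tilde q$, the third term is $o(t)$.
\end{IEEEproof}

Now fix $c\ne1$. For $0\le t<\min(1,c)$ let $\tilde c=(c-t)/(1-t)$, $e_t^\pm=(\sqrt{1-t}\pm\sqrt{c-t})^2$ and
\[
f_t(\xi)=\frac{\sqrt{[(e_t^+-\xi)(\xi-e_t^-)]_+}}{2\pi(c-t)\xi},\qquad \mu_t=f_t(\xi)\,d\xi+\frac{(c-1)_+}{c-t}\,\delta_0 .
\]
Thus $\mu_t$ is the Marchenko-Pastur law $\rho_1^{\tilde c,\delta_1}$ dilated by $1-t$. Since $e_t^+$ is decreasing in $t$ and $e_t^+e_t^-=(1-c)^2$,
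\begin{equation}\label{eq:nested}
[e_t^-,e_t^+]\subset(e_0^-,e_0^+)\quad\text{for }t>0 .
\end{equation}
We write $o(1)\mu_0$ for a signed measure whose density with respect to $\mu_0$ tends to zero uniformly.

\begin{lemma}\label{lem:split}
Fix $\nu$ and $0<t<\min(1,c)$. Let $\epsilon=t/c$ and $\nu_\eta=(1-\epsilon)\delta_\eta+\epsilon\nu$, and let $r_\gamma$ be the density of $\rho^{t,\nu}_\gamma$. There is a compact interval $J\subset(0,\infty)$, containing the supports of the $r_\gamma$, with the following property. For small $\eta$, each $\rho_\gamma^{c,\nu_\eta}$ is the sum of a low part on $[0,\eta e_0^+]$ and a high part on $J$. Let $\ell_\gamma$ be the image of the low part under $x\mapsto x/\eta$, and let $g_\gamma$ be the density of the high part. As $\eta\to0$, for every atom $\gamma$ of $\nu$,
\begin{gather}
\ell_\eta=\mu_t+o(1)\mu_0,\qquad \eta^{-1}\ell_\gamma=\frac{\tilde c}{\gamma}f_t\,d\xi+o(1)\mu_0+O(1)\mu_0(\{0\})\delta_0,\label{eq:low}\\
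g_\gamma\to r_\gamma,\qquad \eta^{-1}g_\eta(y)\to\frac ty\int r_s(y)\,d\nu(s)\quad\text{uniformly on }J.\label{eq:high}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $\omega\in\mathbb C^+$ solve (\ref{eq:omega}) for $(c,\nu_\eta)$ at $z=x>0$. Taking imaginary parts in that equation, before and after dividing by $\omega$, gives
\begin{equation}\label{eq:curve}
\frac{(c-t)\eta^2}{|\eta-\omega|^2}+t\int\frac{s^2\,d\nu(s)}{|s-\omega|^2}=1,\qquad
\frac{x}{|\omega|^2}=c\int\frac{s\,d\nu_\eta(s)}{|s-\omega|^2}.
\end{equation}
In particular $|\omega|^2/\gamma_{\max}\le x\le|\omega|^2/\eta$ for small $\eta$. Choose $\theta>0$ such that the second summand of the first identity is at most $(1+t)/2$ for $|\omega|\le\theta$. If $|\omega|\le\theta$, that identity forces $\omega=O(\eta)$, hence $x=O(\eta)$. Otherwise $x\in J=[\theta^2/\gamma_{\max},\gamma_{\max}(1+\sqrt c)^2]$, and $\omega$ stays bounded and away from zero and from the atoms of $\nu$. The analogous identities for $(t,\nu)$ show that the $r_\gamma$ are supported in $J$.

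Let $\eta\to0$ and $x\to y\in J$. The equation tends to (\ref{eq:omega}) for $(t,\nu)$ at $z=y$. If the latter has a root in $\mathbb C^+$, then by Hurwitz's theorem $\omega$ exists eventually and converges to it. If not, all limit points of $\omega$ are real. In both cases (\ref{eq:density}) gives $g_\gamma(x)\to r_\gamma(y)$. Likewise, $\eta^{-1}g_\eta(x)$ tends to $\im\omega/(\pi y|\omega|^2)$ at the limiting root, or to zero if there is none. The second identity in (\ref{eq:curve}), written for $(t,\nu)$, identifies this with the limit in (\ref{eq:high}). Convergence along all sequences $x\to y$ in a compact set is uniform convergence.

For the low part set $x=\eta\xi$ and $\omega=\eta\zeta$. In the variable $\xi$, the densities of $\ell_\eta$ and $\eta^{-1}\ell_\gamma$ are
\[
\frac{\im\zeta}{\pi\xi|1-\zeta|^2}\quad\text{and}\quad\frac{\gamma\im\zeta}{\pi\xi|\gamma-\eta\zeta|^2}.
\]
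The equation tends to $\xi=(1-t)\zeta\,(1-\tilde c/(1-\zeta))$, which is the one defining $\mu_t$. By (\ref{eq:curve}), limit points of nonreal roots satisfy $|1-\zeta|^2=\tilde c$, and then $\xi=(1-t)|\zeta|^2\in[e_t^-,e_t^+]$. The previous argument shows that the two densities tend uniformly to $f_t$ and $\tilde cf_t/\gamma$, with supports eventually in any neighborhood of $[e_t^-,e_t^+]$. By (\ref{eq:nested}), the errors are $o(1)\mu_0$.

Finally, if $c>1$, the equation for $w_0$ gives $(c-t)\eta/(\eta+w_0)\ge1-t$. Hence $w_0=O(\eta)$, and the same equation then gives $\eta/(\eta+w_0)\to1/\tilde c$. This yields the masses at zero in (\ref{eq:low}).
\end{IEEEproof}

\section*{Appendix B\\ Proof of Theorem~\ref{th:rigid}}

For Hermitian matrices we write $\langle\bA,\bB\rangle=M^{-1}\tr[\bA\bB]$ and $\|\bA\|_2^2=\langle\bA,\bA\rangle$. Expanding as in (\ref{eq:family}) gives
\begin{equation}\label{eq:lip}
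\|f(\bA)-f(\bB)\|_2\le\sup|f'|\,\|\bA-\bB\|_2,\qquad
\langle f(\bA)-f(\bB),\bA-\bB\rangle\ge\inf f'\,\|\bA-\bB\|_2^2,
\end{equation}
where the extrema are over an interval containing both spectra.

\emph{(iii) implies (i).} For $c<1$, the deterministic equivalent of $d^{KL}(\hR_1,\hR_2)$ is $(d^{KL}(\bR_1,\bR_2)+c)/(1-c)$ \cite[Sec.~III-B]{pereira24}. The case $k\equiv0$ is trivial.

\emph{(i) implies (ii).} Fix $n\le3$ and the weights $p_m$, and let $a,b$ range over a compact cube in $(0,\infty)^n$. Put $\Delta_m=\rho_{a_m}^{c,\nu_a}-\rho_{b_m}^{c,\nu_b}$. Build SCMs $\hR_a,\hR_b$ for the two covariances from the same $\mathbf X$. By (F2), eventually $\|\hR_a-\hR_b\|_2\le C|a-b|$. By (F1), $p_m\int f\,d\Delta_m$ is the limit of $\langle\boldsymbol\Pi_m,f(\hR_a)-f(\hR_b)\rangle$. Hence (\ref{eq:lip}) gives
\[
\left|\int f\,d\Delta_m\right|\le C'|a-b|\sup|f'| .
\]
The restriction of $k$ to $(\{0\}\cup[\theta^-,\theta^+])^2$ has a $C^2$ extension to $[0,\theta^+]^2$. Applying the last bound in each variable, we obtain
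\[
[\bar d(a,b)-\bar d(a,a)]+[\bar d(b,a)-\bar d(b,b)]=-\sum_mp_m\iint k\,d\Delta_m\,d\Delta_m\le C''|a-b|^2 .
\]
Both brackets are nonnegative by (i), and $\bar d$ is symmetric. Therefore $|F_c(\nu_a)-F_c(\nu_b)|\le C''|a-b|^2$. The function $a\mapsto F_c(\nu_a)$ thus has zero derivative, so it equals $F_c(\delta_1)$. Only commuting pairs with $n\le3$ were used, so the last assertion of the theorem will follow from the equivalence.

\emph{(ii) implies (iii).} Let $F$ be the common value of the floor. From now on $\nu$ has at most two atoms.

\emph{Step 1: splitting the floor.} Insert Lemma~\ref{lem:split} into $F=F_c(\nu_\eta)$. The products of two high parts contribute $\epsilon F_t(\nu)+o(1)$. For two low parts, note that $k\geq0$, that $\mu_t\le C\mu_0$ by (\ref{eq:nested}), and that
\begin{equation}\label{eq:white}
\iint k(\eta\xi,\eta\xi')\,d\mu_0(\xi)\,d\mu_0(\xi')=F_c(\delta_\eta)=F\quad\text{for all }\eta>0 .
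\end{equation}
By (\ref{eq:low}), these products contribute $G_t(\eta)+o(1)$, where
\[
G_t(\eta)=(1-\epsilon)\iint k(\eta\xi,\eta\xi')\,d\mu_t(\xi)\,d\mu_t(\xi')
\]
does not depend on $\nu$. In the mixed products, the masses at zero contribute $O(\eta)\sup_Jk(0,\cdot)$. For the rest, define on $(0,\infty)^2$ the positive measure $d\Lambda_\eta=\eta\,k(\eta\xi,y)\,y^{-1}d\xi\,dy$. We obtain
\begin{equation}\label{eq:decomp}
F=G_t(\eta)+\epsilon F_t(\nu)+2\int W_\eta\,d\Lambda_\eta+o(1),
\end{equation}
where $W_\eta(\xi,y)=\eta^{-1}y\int(d\ell_\gamma/d\xi)\,g_\gamma(y)\,d\nu_\eta(\gamma)\ge0$ is supported in $[e_0^-,e_0^+]\times J$. By Lemma~\ref{lem:split} and $(1-\epsilon)t=\epsilon(c-t)$, $W_\eta$ converges uniformly to the continuous function
\[
W(\xi,y)=\epsilon(c-t)f_t(\xi)\int\psi_\gamma(y)\,r_\gamma(y)\,d\nu(\gamma),\qquad \psi_\gamma(y)=1+\frac{y}{(1-t)\gamma}.
\]

\emph{Step 2: passing to the limit.} The three main terms of (\ref{eq:decomp}) are nonnegative. For $\nu=\delta_a$ we have $W(\xi_0,a)>0$ whenever $f_t(\xi_0)>0$. So $\Lambda_\eta$ has bounded mass near $(\xi_0,a)$ as $\eta\to0$. Here $a>0$ is arbitrary, and $\Lambda_\eta(sI\times I')=\Lambda_{s\eta}(I\times I')$ for intervals $I,I'$ and $s>0$. Hence $\Lambda_\eta$ is bounded on every compact set as $\eta\to0$.

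Choose $\eta_n\to0$ such that $\Lambda_{\eta_n}$ converges vaguely to a locally finite measure $\Lambda$. This choice does not involve $t$ or $\nu$. Let $u_t$ be the $y$-marginal of $f_t(\xi)\,d\Lambda(\xi,y)$. Then (\ref{eq:decomp}) shows that $G_t(\eta_n)$ converges and that
\begin{equation}\label{eq:key}
F_t(\nu)+2(c-t)\iint\psi_\gamma(y)\,r_\gamma(y)\,du_t(y)\,d\nu(\gamma)=C_t
\end{equation}
with $C_t$ independent of $\nu$. As $t\to0$ we have $f_t\to f_0$ uniformly, with supports in $[e_0^-,e_0^+]$. Thus $u_t\to u_0$ in total variation on compact sets.

\emph{Step 3: the form of $q$.} Let $\phi$ be a smooth probability density with compact support in $(0,\infty)$. Apply (\ref{eq:key}) to the dilation of $\nu$ by $s$, which replaces $\gamma$ by $s\gamma$ and $r_\gamma(y)$ by $s^{-1}r_\gamma(y/s)$. Averaging against $\phi(s)\,ds$ gives
\begin{equation}\label{eq:smooth}
F^\phi_t(\nu)+2(c-t)\iint\psi_\gamma(x)\,U_t(x)\,r_\gamma(x)\,dx\,d\nu(\gamma)=C_t,\qquad U_t(x)=\frac1x\int\phi(y/x)\,du_t(y).
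\end{equation}
Here $F_t^\phi$ is the floor of the admissible kernel $\int k(sx,sy)\phi(s)ds$, whose associated function is $q^\phi(x,y)=\int q(sx,sy)\phi(s)ds$. As $t\to0$, $U_t\to U_0$ locally uniformly with all derivatives.

Taking $\nu=\delta_a$ in (\ref{eq:smooth}) and using Lemma~\ref{lem:small}, we find $C_t\to4c\,U_0(a)$ for every $a$. So $U_0$ is constant. Since $\psi_\gamma$ is affine, it follows that $(\psi_\gamma U_t)''\to0$ locally uniformly. As $r_\gamma$ has mean $\gamma$ and variance $O(t)$, Taylor's formula and Lemma~\ref{lem:small} turn (\ref{eq:smooth}) into
\[
2t\iint q^\phi\,d\nu\,d\nu+2(c-t)\frac{2-t}{1-t}\int U_t\,d\nu=C_t+o(t).
\]
Add the instances $\nu=\delta_a$ and $\nu=\delta_b$, and subtract twice the instance $\nu=(\delta_a+\delta_b)/2$. The terms in $U_t$ and $C_t$ cancel. Dividing by $t$ and letting $t\to0$ gives $2q^\phi(a,b)=q^\phi(a,a)+q^\phi(b,b)$. Letting $\phi$ concentrate at $1$, we conclude that
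\[
q(x,y)=h(x)+h(y),\qquad h(x)=q(x,x)/2\ge0 .
\]

\emph{Step 4: $h$ is constant.} The density of $\Lambda_\eta$ is now $\xi^{-1}(1-\eta\xi/y)^2(h(\eta\xi)+h(y))$. Put $H_\eta=\int\xi^{-1}h(\eta\xi)f_0(\xi)d\xi$ and $m=\int\xi^{-1}f_0(\xi)d\xi>0$. The $y$-marginal of $f_0\,d\Lambda_\eta$ has density $(1+O(\eta))(H_\eta+mh(y))$, locally uniformly in $y$. Hence $H_{\eta_n}$ has a finite limit $H$, and $du_0=(H+mh(y))\,dy$. By Step 3,
\[
U_0(x)=H+m\int h(sx)\phi(s)\,ds
\]
is constant for every $\phi$. So $h$ is constant and $k=\lambda(x-y)^2/(2xy)$ on $(0,\infty)^2$. This completes the proof for $c<1$.

\emph{Step 5: the undersampled regime.} If $c>1$, every $t\in(0,1)$ is allowed. By (\ref{eq:decomp}),
\[
F\ge\epsilon F_t(\delta_1)=\frac{\lambda t^2}{c(1-t)},
\]
and $t\to1$ forces $\lambda=0$. Then $F_t$ and $\Lambda_\eta$ vanish, so $F=\lim_{\eta\to0}G_t(\eta)$. By (\ref{eq:white}),
\[
G_t(\eta)=2\left(1-\frac1c\right)\int k(0,\eta\xi)f_t(\xi)\,d\xi\le F\sup_{[e_t^-,e_t^+]}\frac{f_t}{f_0}.
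\]
As $t\to1$, the interval $[e_t^-,e_t^+]$ shrinks to the point $c-1$, where $f_0>0$, and $\sup f_t\to0$. Hence $F=0$. Now (\ref{eq:white}) shows that $k(0,\cdot)$ vanishes on every dilate of $(e_0^-,e_0^+)$. Therefore $k\equiv0$. \hfill$\blacksquare$

\section*{Appendix C\\ Proofs of Theorem~\ref{th:metric} and Proposition~\ref{prop:sharp}}

\emph{Theorem~\ref{th:metric}(a).} The eigenvalues of $\bP(\bA)$ lie in $[0,1)$ and average to $\kappa$, so $\|\bP(\bA)\|_2^2<\kappa$. Therefore
\[
\frac1{\sigma(\bA,\bB)}=\sum_{n\ge0}\kappa^{-n-1}\langle\bP(\bA),\bP(\bB)\rangle^n .
\]
It follows that $D_\kappa$ is the squared distance between the images of $\bA$ and $\bB$ under
\[
\bA\mapsto\log w(\bA)\oplus\bigoplus_{n\ge1}\kappa^{-(n+1)/2}\,\bP(\bA)^{\otimes n}.
\]
This map is injective because $\bA=w\bP(\bI-\bP)^{-1}$. Unitary invariance is clear, and scaling multiplies $w$ without changing $\bP$. Replacing $(\bA,\kappa)$ by $(\bA^{-1},1-\kappa)$ replaces $(w,\bP)$ by $(1/w,\bI-\bP)$, which leaves (\ref{eq:D}) unchanged.

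\emph{Theorem~\ref{th:metric}(b).} Let $v=\kappa(1-\kappa)$ and $\logit p=\log(p/(1-p))$, so that $\log\bA=\log w(\bA)\,\bI+\logit\bP(\bA)$. The eigenvalues of $\bP(\bA)$ and $\bP(\bB)$ average to $\kappa$, so they lie in the interval $|\logit p-\logit\kappa|\le\log L$. The derivative of $\log(p(1-p))$ with respect to $\logit p$ is $1-2p\in[-1,1]$. Hence $v/L\le p(1-p)\le Lv$ on that interval.

Put $\bE=\bP(\bA)-\bP(\bB)$, $l=\log(w(\bA)/w(\bB))$ and $T^2=l^2+\|\bE\|_2^2/v^2$. As $\tr\bE=0$, we have $T=\|l\bI+\bE/v\|_2$. Since $\logit'p=1/(p(1-p))$, (\ref{eq:lip}) gives
\[
\|\log\bA-\log\bB-l\bI-\bE/v\|_2\le(L-1)\frac{\|\bE\|_2}{v},\qquad
\langle\log\bA-\log\bB,\bE\rangle\ge\frac{\|\bE\|_2^2}{Lv}.
\]
The second bound implies $\|\bE\|_2/v\le L\sqrt{d^{LE}}$. Combining it with the first,
\begin{equation}\label{eq:T}
L^{-1}\sqrt{d^{LE}}\le T\le(1+L(L-1))\sqrt{d^{LE}}\le L^2\sqrt{d^{LE}} .
\end{equation}

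Write $\sigma_A,\sigma_B,\sigma_{AB}$ for the three values of $\sigma$ in (\ref{eq:D}), and $\bar\sigma=(\sigma_A+\sigma_B)/2$. Then $\sigma_{AB}=\bar\sigma+\|\bE\|_2^2/2$, and so
\[
D_\kappa=l^2+\frac{\|\bE\|_2^2}{\bar\sigma\,\sigma_{AB}}+\frac{(\sigma_A-\sigma_B)^2}{2\sigma_A\sigma_B\bar\sigma}.
\]
We have $\sigma_{AB}=v-\langle\bP(\bA)-\kappa\bI,\bP(\bB)-\kappa\bI\rangle$, and $\sigma_A$ is an average of values $p(1-p)$. Thus $\sigma_A,\sigma_B\in[v/L,v]$, and both $\bP(\bA)-\kappa\bI$ and $\bP(\bB)-\kappa\bI$ have squared norm at most $v(1-1/L)$. By the Cauchy-Schwarz inequality, $v/L\le\sigma_{AB}\le Lv$ and
\[
(\sigma_A-\sigma_B)^2=\langle\bE,\bP(\bA)+\bP(\bB)-2\kappa\bI\rangle^2\le4v(1-1/L)\|\bE\|_2^2 .
\]
Therefore $T^2/L\le D_\kappa\le L^2(2L-1)T^2\le L^4T^2$, and (\ref{eq:T}) gives the claim.

\emph{Theorem~\ref{th:metric}(c).} Let $\varphi_\bA(s)=M^{-1}\tr[\bA(\bA+s\bI)^{-1}]$. As a function of $\kappa$, $w(\bA)$ is the inverse of $\varphi_\bA$. Also $-s\varphi_\bA'(s)=\sigma(\bA,\bA)$ at $s=w(\bA)$. Hence
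\begin{equation}\label{eq:logder}
-\partial_\kappa\log w(\bA)=1/\sigma(\bA,\bA).
\end{equation}
By (F1) at $z=-s$, the matrix $\hR_j(\hR_j+s\bI)^{-1}$ has the deterministic equivalent $\bR_j(\bR_j+w\bI)^{-1}$, where $w>0$ solves $s=w(1-\varphi_{\bR_j}(w)M/N_j)$. Let $\bar\varphi_j(s)$ be the normalized trace of this equivalent. The inverse function of $\bar\varphi_j$ is
\[
\kappa\mapsto s_j=w(\bR_j)\left(1-\kappa M/N_j\right).
\]
Taking its logarithmic derivative and using (\ref{eq:logder}), we get
\begin{equation}\label{eq:add}
\frac{1}{-s_j\bar\varphi_j'(s_j)}=\frac1{\sigma(\bR_j,\bR_j)}+\frac{M}{N_j-\kappa M}.
\end{equation}
By (As2) and $\kappa c_j<1$, the right side is bounded and $s_j$ stays in a compact subset of $(0,\infty)$.

By (F1), almost surely $\varphi_{\hR_j}(s_j)\to\kappa$ and $\varphi'_{\hR_j}(s_j)-\bar\varphi_j'(s_j)\to0$. The slope $-s\varphi_{\hR_j}'(s)$ is thus bounded away from zero at $s_j$. It changes by a factor of at most $e^{|\tau|}$ when $s$ is multiplied by $e^\tau$. It follows that $w(\hR_j)/s_j\to1$, and that $1/\sigma(\hR_j,\hR_j)$ equals the right side of (\ref{eq:add}) up to $o(1)$.

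It also follows that $\bP(\hR_j)-\hR_j(\hR_j+s_j\bI)^{-1}\to0$ in spectral norm. Applying (F1) to each of the two independent samples in turn gives $\sigma(\hR_1,\hR_2)-\sigma(\bR_1,\bR_2)\to0$. By the proof of (b), $\sigma(\bR_1,\bR_2)$ is bounded away from zero, so we may take reciprocals. Finally, passing from $\hR_j$ to $\check\bR_j$ leaves $\bP$ unchanged and gives $w(\check\bR_j)/w(\bR_j)\to1$. Substitution in (\ref{eq:D}) proves (\ref{eq:offset}). If $c_1=c_2$, the factors $1-\kappa M/N_j$ cancel asymptotically in $w(\hR_1)/w(\hR_2)$, so no rescaling is needed. \hfill$\blacksquare$

\emph{Proposition~\ref{prop:sharp}(a).} Let $\bA_\delta=\operatorname{diag}(\bI_N,\delta\bI_{M-N})$ and $\bB_\delta=\operatorname{diag}(2\bI_N,\delta\bI_{M-N})$. The two invariances would give $d(\bA_\delta,\bB_\delta)=d(\delta\bA_\delta^{-1},\delta\bB_\delta^{-1})$. As $\delta\to0$, the first pair tends to two different matrices of rank $N$. Both members of the second pair tend to the same matrix of rank $M-N\ge N$. This contradicts continuity.

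\emph{Proposition~\ref{prop:sharp}(b).} Apply Lemma~\ref{lem:split} with $k=\log^2(x/y)$. This kernel is scale invariant, and the mixed products contribute $O(\eta\log^2\eta)$. Hence
\[
cF_c(\nu_\eta)\to(c-t)F_{\tilde c}(\delta_1)+tF_t(\nu).
\]
So $\beta(c)=\inf_\nu cF_c(\nu)$ satisfies $\beta(c)\le\beta(t)+(c-t)F_{\tilde c}(\delta_1)$ for $0<t<c<1$. With $\beta(0)=0$, this holds trivially for $t=0$ as well. Summing over the grid $0,c/n,\dots,c$ gives, for large $n$,
\[
\beta(c)\le c\,\sup\left\{F_s(\delta_1):0<s\le \frac{c}{n(1-c)}\right\},
\]
which tends to zero by Lemma~\ref{lem:small}. On the other hand, $F_c(\delta_1)$ is twice the variance of $\log x$ under $\mu_0$, which is positive. A constant floor comparable with $F_c$ would have to be both zero and positive. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{arsigny06} V.~Arsigny, P.~Fillard, X.~Pennec, and N.~Ayache, ``Log-Euclidean metrics for fast and simple calculus on diffusion tensors,'' \emph{Magn. Reson. Med.}, vol.~56, pp.~411--421, 2006.

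\bibitem{jayasumana15} S.~Jayasumana, R.~Hartley, M.~Salzmann, H.~Li, and M.~Harandi, ``Kernel methods on Riemannian manifolds with Gaussian RBF kernels,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~37, pp.~2464--2477, 2015.

\bibitem{pereira24} R.~Pereira, X.~Mestre, and D.~Gregoratti, ``Asymptotics of distances between sample covariance matrices,'' \emph{IEEE Trans. Signal Process.}, 2024, arXiv:2312.14584.

\bibitem{mestre24} X.~Mestre and R.~Pereira, ``Deterministic equivalent of the log-Euclidean distance between sample covariance matrices,'' arXiv preprint, Aug. 2024.

\bibitem{couillet19} R.~Couillet, M.~Tiomoko, S.~Zozor, and E.~Moisan, ``Random matrix-improved estimation of covariance matrix distances,'' \emph{J. Multivariate Anal.}, vol.~174, 104531, 2019.

\bibitem{pereira24b} R.~Pereira, X.~Mestre, and D.~Gregoratti, ``Consistent estimation of a class of distances between covariance matrices,'' arXiv:2409.11761, 2024.

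\bibitem{tiomoko19} M.~Tiomoko and R.~Couillet, ``Estimation of covariance matrix distances in the high dimension low sample size regime,'' in \emph{Proc. IEEE CAMSAP}, 2019.

\bibitem{bouchard24} F.~Bouchard, A.~Mian, M.~Tiomoko, G.~Ginolhac, and F.~Pascal, ``Random matrix theory improved Fr\'echet mean of symmetric positive definite matrices,'' in \emph{Proc. ICML}, 2024.

\bibitem{rubio11} F.~Rubio and X.~Mestre, ``Spectral convergence for a general class of random matrices,'' \emph{Statist. Probab. Lett.}, vol.~81, pp.~592--602, 2011.

\bibitem{baiyin93} Z.~D. Bai and Y.~Q. Yin, ``Limit of the smallest eigenvalue of a large dimensional sample covariance matrix,'' \emph{Ann. Probab.}, vol.~21, pp.~1275--1294, 1993.

\bibitem{silverstein95} J.~W. Silverstein and S.-I. Choi, ``Analysis of the limiting spectral distribution of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, pp.~295--309, 1995.

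\bibitem{ledoit11} O.~Ledoit and S.~P\'ech\'e, ``Eigenvectors of some large sample covariance matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol.~151, pp.~233--264, 2011.

\bibitem{bun18} J.~Bun, J.-P. Bouchaud, and M.~Potters, ``Overlaps between eigenvectors of correlated random matrices,'' \emph{Phys. Rev. E}, vol.~98, 052145, 2018.

\bibitem{roth03} V.~Roth, J.~Laub, M.~Kawanabe, and J.~M. Buhmann, ``Optimal cluster preserving embedding of nonmetric proximity data,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~25, pp.~1540--1551, 2003.

\bibitem{atanasov24} A.~Atanasov, J.~A. Zavatone-Veth, and C.~Pehlevan, ``Scaling and renormalization in high-dimensional regression,'' arXiv:2405.00592, 2024.

\bibitem{lejeune22} D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani, ``Asymptotics of the sketched pseudoinverse,'' arXiv:2211.03751, 2022.

\bibitem{arveson98} W.~Arveson, ``Subalgebras of $C^*$-algebras III: Multivariable operator theory,'' \emph{Acta Math.}, vol.~181, pp.~159--228, 1998.

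\end{thebibliography}

\end{document}
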